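# Supercritical Branching Reinforcement Learning Without Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

In branching reinforcement learning (Du and Chen, 2022), an episode is an $m$-ary tree of depth $H$. The guarantees of Du and Chen require trigger probabilities at most $1/m$, which keeps the tree small. We allow any threshold $1-\zeta<1$, so that the tree can grow exponentially, and show that the number of episodes needed for learning does not depend on $H$ at all. With $S$ states and $N$ base actions,
$$\tilde O\Big(\frac{S^2N}{\varepsilon^2}+\frac{\mathrm{poly}(S,N)}{\zeta\varepsilon}\Big)$$
episodes suffice to learn the law of the entire tree within total variation distance $\varepsilon$, simultaneously for all policies. No factor of $\log H$ is hidden, and the leading term is optimal up to logarithms. For every bounded objective of the tree we also obtain $\sqrt K$ regret independent of $H$. The proof plans with the electrical conductance of the tree and shows that pessimistic exploration cannot make slow progress for more than polynomially many rounds.

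## 1. Introduction

Du and Chen (2022) introduced branching reinforcement learning (RL) as a model of hierarchical recommendation. The agent plays $m$ base actions in each state, and every base action that is triggered opens a new branch. They assume that each trigger probability is at most $1/m$, so the population cannot grow in expectation. Above this threshold they prove a regret lower bound exponential in the horizon $H$.

In their hard instance the optimal value is exponential too. The lower bound therefore leaves a basic question open: *does an exponentially large trajectory make learning harder?* To separate learning from the scale of the rewards, we ask how many trees must be observed before the tree of every policy can be predicted in total variation. Such a prediction determines every bounded objective, including the probability of survival, of reaching a target state, or of exceeding a reward threshold.

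We show that this number is independent of $H$ whenever trigger probabilities are bounded away from one. There are three challenges.

(i) Visit counts range up to $m^H$, so the usual count-doubling argument loses a factor $H\log m$. These large counts are needed, because a transition of exponentially small probability can appear in a typical tree.

(ii) Horizon-independent methods for standard RL give up a small fraction of the horizon at little cost. In a growing tree, this changes the population by an exponential factor.

(iii) Even without growth, a chain of $S$ critical types survives to depth $t$ with probability of order $t^{-2^{1-S}}$ (Foster and Ney, 1976). Doubling counts up to the relevant scale would take exponentially many rounds in $S$.

Our contributions are as follows.

- We prove a structural theorem on branching MDPs (Theorem 3). It shows that repeated planning in a pessimistic model reaches the largest attainable visit counts after $\tilde O(S^5N)$ rounds, for every $H$.
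- For regret minimization with any bounded objective, we obtain a horizon-independent $\sqrt K$ bound (Theorem 5).
- For reward-free exploration, we learn all trajectory laws with horizon-independent sample complexity and a near-optimal leading term (Theorems 6 and 7). The algorithm uses only deterministic Markov policies and polynomial planning time.

All proofs are in the Appendix.

## 2. Related Work

**Branching RL and branching MDPs.** For trigger probabilities at most $1/m$, Du and Chen (2022) give regret and sample complexity bounds for the expected total reward. These bounds are polynomial in $H$ and contain the factor $\log m^H$. Our objectives are normalized differently, and we use none of their lemmas. Planning in known branching MDPs goes back to Pliska (1976) and Rothblum and Whittle (1982), and Etessami et al. (2018) treat reachability. Hahn et al. (2021) give a Q-learning method that converges in the limit. We know of no published horizon-independent guarantee for supercritical trees.

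**Horizon-free standard RL.** Answering Jiang and Agarwal (2018), Wang et al. (2020) and Zhang et al. (2021) obtained polylogarithmic dependence on $H$. Li et al. (2021) removed $H$ entirely at a cost exponential in $S$. Zhang et al. (2022) did so at polynomial cost, and Zhou et al. (2026) attained the optimal leading regret. From Li et al. and Zhang et al. (2022) we take the plan of first collecting as many samples of each pair as one episode can use. Their ways of collecting these samples concern a single path and meet challenge (ii) on trees. Reward-free exploration is due to Jin et al. (2020).

**Probability on trees.** The comparison between percolation and conductance is due to Lyons (1992), and the exponential form in Lemma 2 is in the spirit of Marchal (1998). Following one distinguished lineage is the spine method (Lyons et al., 1995). The last step of our counting argument resembles the analysis of the discrete Newton method (Radzik, 1992).

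## 3. Problem Formulation

**Branching MDP.** There is a set $\mathcal S$ of $S$ regular states, an ending state $s_\perp$, and $N$ base actions. A known family $\mathcal A$ lists the super actions, each a set of $m$ base actions.

Playing a pair $z=(s,a)$ produces an independent outcome. The outcome is a regular state $y$ with probability $P(y|z)=q(z)p(y|z)$, and is $s_\perp$ otherwise. The trigger probabilities $q$ and transition probabilities $p$ are unknown and time-homogeneous. A triggered transition that ends its branch can be represented by one extra regular state with $q=0$.

An episode starts with a root in state $s_\emptyset$ at depth $0$. Every regular node of depth less than $H$ selects a super action and plays its $m$ pairs, whose outcomes become its children. The trajectory records all actions and outcomes, and $X_z$ is the number of plays of $z$.

A *policy* selects the super actions of each layer, possibly at random, after seeing all earlier layers. A *Markov policy* selects them deterministically from the state and depth. We write $\mathbb P_P^\pi$ and $\mathbb E_P^\pi$ for the trajectory law and its expectation.

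**Assumption 1.** For a known $\zeta\in(0,1)$, every pair has $q(z)\le 1-\zeta$.

The expected population may thus grow like $(m(1-\zeta))^H$. The assumption does exclude pairs that trigger with certainty.

**Regret Minimization (RM).** A known objective $F$ maps trajectories to $[0,1]$. If the agent plays $\pi^1,\dots,\pi^K$, then
$$\mathtt{Regret}(K)=\sum_{k=1}^K\Big(\max_\pi\mathbb E_P^\pi F-\mathbb E_P^{\pi^k}F\Big).$$

**Reward-Free Exploration (RFE).** An algorithm is $(\delta,\varepsilon)$-correct if, with probability at least $1-\delta$, it returns a model $\hat P$ with
$$\sup_\pi \mathrm{TV}\big(\mathbb P_P^\pi,\mathbb P_{\hat P}^\pi\big)\le\varepsilon .$$
An optimal policy of $\hat P$ is then $2\varepsilon$-optimal for every objective $F$ with values in $[0,1]$.

**Notation.** Put $D=SN$ and $d=S^2N$. An *edge* is a triple $j=(z,y)$ with $y$ regular and $P(j):=P(y|z)>0$. There are at most $d$ edges. The vector $\mathbf 1_z$ is the indicator of the pair $z$. The notation $\tilde O$ hides logarithms of $S,N,K,1/\varepsilon,1/\delta,1/\zeta$, and never of $H$.

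## 4. Properties of the Branching Markov Decision Process

### 4.1 Branching Conductance

Give each pair a weight $\theta_z\ge0$, and write $\theta(s,A)=\sum_{a\in A}\theta_{s,a}$. Set $\psi_0=0$, $\psi_\tau(s_\perp)=0$, and
$$\psi_\tau(s)=\max_{A\in\mathcal A}\sum_{a\in A}\Big[\theta_{s,a}-\log\sum_{y\in\mathcal S\cup\{s_\perp\}}P(y|s,a)e^{-\psi_{\tau-1}(y)}\Big].\tag{1}$$
Let $\phi(x)=x/(1+x)$. For a nonnegative kernel $Q$, define the *conductance* by $C_0^Q=0$ and
$$C_\tau^Q(s;\theta)=\max_{A\in\mathcal A}\sum_{a\in A}\Big[\theta_{s,a}+\sum_{y\in\mathcal S}Q(y|s,a)\,\phi\big(C^Q_{\tau-1}(y;\theta)\big)\Big].\tag{2}$$
By induction, $C_\tau^Q(s;\theta)$ is nondecreasing in $\tau$, $Q$ and $\theta$, and
$$C_\tau^Q(s;\theta/\Gamma)\ge C_\tau^Q(s;\theta)/\Gamma\qquad(\Gamma\ge1).\tag{3}$$

**Lemma 2 (Conductance and Visit Counts).**

(a) For any model $P$, $\min_\pi\mathbb E_P^\pi e^{-\langle\theta,X\rangle}=e^{-\psi_H(s_\emptyset)}$. The greedy Markov policy of (1) attains the minimum.

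(b) If $Q\le P$ entrywise, the greedy policy $\pi$ of (2) satisfies $\mathbb E_P^\pi e^{-\langle\theta,X\rangle}\le \exp(-C_H^Q(s_\emptyset;\theta))$.

(c) Under Assumption 1, every policy satisfies $1-\mathbb E_P^\pi e^{-\langle\theta,X\rangle}\le \frac2\zeta C_H^P(s_\emptyset;\theta)$.

With $\theta=\mathbf 1_z/b$, the conductance therefore measures the best chance of playing $z$ about $b$ times in one tree.

### 4.2 The Number of Exploration Rounds

Fix $\beta\in(0,1]$. For a sufficiently large absolute constant $c_0$, put
$$R=\Big\lceil c_0\,d\,\big(S+\log\log(16d/\beta)\big)^3\Big\rceil,\qquad B=128R^2d,\qquad \alpha=\frac{\beta}{32B^2}.\tag{4}$$

**Theorem 3 (The Number of Rounds).** Let $0\le Q_1,\dots,Q_R\le P$ be kernels. For each edge $j=(z,y)$, let $f_1(j)\le\dots\le f_{R+1}(j)$ be positive integers such that, for every $r\le R$,
$$\big(f_r(j)-1\big)\Big(1-\frac{Q_r(j)}{P(j)}\Big)\le\frac1{2d},\tag{5}$$
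$$C_H^{Q_r}\Big(s_\emptyset;\ \frac{P(j)}{f_{r+1}(j)^2}\mathbf 1_z\Big)<\alpha.\tag{6}$$
Then for every $\theta\ge0$, $\ C_H^P(s_\emptyset;\theta)\ge\beta$ implies $C_H^{Q_R}(s_\emptyset;\theta)\ge\beta/64$.

**Remark 1.** Condition (5) says that $Q_r$ is accurate along any lineage that uses each edge $j$ fewer than $f_r(j)$ times. This takes about $f_r(j)^2$ observations of $j$. Condition (6) says that round $r$ collects as many observations as planning in $Q_r$ can guarantee. The number of rounds $R$ does not involve $H$.

*Proof sketch.* We follow a random lineage of the optimal plan in the true model. A round is *blocked* if this lineage uses some edge too often for (5). The same lineage then shows how to collect more observations of that edge.

If several consecutive rounds make comparable progress on one edge, the lineage contains a segment in which a state reproduces itself. Repeating that segment in the remaining time speeds up all later rounds. So the progress per round keeps growing unless the remaining time shrinks.

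With high probability the lineage stops or completes a reproducing segment by a time $\Lambda$ that is doubly exponential in $S$ but independent of $H$. This limits both effects, and each edge blocks only $O((\log\log\Lambda)^3)$ rounds.

## 5. Collecting Initial Samples

### 5.1 Algorithm TreeCover

**Algorithm 1: TreeCover$(\varepsilon,\delta)$.** Take $\beta=\zeta\varepsilon/(4D)$ in (4). Let $L=\log(4Rd/\delta)$, $M=\lceil128d^2L\rceil$ and $Q_1=0$. For $r=1,\dots,R$ and each pair $z$:

1. Let $b_r(z)$ be the largest $b\in\{1,2,4,\dots\}$ with $C_H^{Q_r}(s_\emptyset;\mathbf 1_z/b)\ge\alpha$, and let $\pi_{r,z}$ be the corresponding greedy policy. If there is no such $b$, put $b_r(z)=0$.
2. If $b_r(z)>0$, play $\pi_{r,z}$ for $\lceil4M/\alpha\rceil$ episodes. Let $\hat P(\cdot|z)$ be the empirical law of the first $n=Mb_r(z)$ outcomes of $z$ in these episodes.
3. Put $Q_{r+1}(y|z)=\max\big\{Q_r(y|z),\ (\sqrt{\hat P(y|z)}-\sqrt{L/n})_+^2\big\}$. If $b_r(z)=0$ or too few outcomes were seen, keep the old row.

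Return $\bar n_z=2b_R(z)$ and $\pi_z=\pi_{R,z}$.

**Computation Efficiency.** Recursions (1) and (2) maximize a sum over base actions, so they need only the linear maximization oracle of Du and Chen (2022). Apart from tallying the observed outcomes, TreeCover uses a number of arithmetic operations and oracle calls polynomial in $S,N,H,1/\varepsilon,1/\zeta$ and $\log(1/\delta)$.

### 5.2 Guarantee for TreeCover

Put $\Pi=S^{35}N^{11}/\zeta$. We have not optimized these exponents.

**Theorem 4 (Coverage).** Under Assumption 1, for $\varepsilon,\delta\in(0,1)$, TreeCover uses $\tilde O(\Pi/\varepsilon)$ episodes. With probability at least $1-\delta$, the following hold for every pair $z$.

(a) Every policy satisfies $\mathbb E_P^\pi\min\{1,X_z/\max(\bar n_z,1)\}\le\varepsilon/D$.

(b) If $\bar n_z>0$, then $\mathbb E_P^{\pi_z}\min\{1,2X_z/\bar n_z\}\ge\alpha/2$.

In particular, every policy has $X\le\bar n$ coordinatewise with probability at least $1-\varepsilon$.

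### 5.3 The Estimator

Both algorithms below run TreeCover and then use the following estimator for $K$ further episodes. Put
$$\lambda=(S+1)\log\frac{4D(S+1)(K+1)}{\delta},\qquad M_0=\lceil4\lambda D\rceil .$$
Discard the data of TreeCover. For every $z$ with $\bar n_z>0$, first play $\pi_z$ for $\lceil8M_0/\alpha\rceil$ episodes. With $X^k$ the count vector of the $k$-th further episode, define
$$Y_z^k=\min\{X_z^k,\bar n_z\},\qquad n_z^k=M_0\bar n_z+\sum_{k'<k}Y_z^{k'},\qquad \kappa_z^k=\frac{2\lambda}{n_z^k}.$$
Let $\hat P^k(\cdot|z)$ be the empirical law of the first $\bar n_z\lfloor n_z^k/\bar n_z\rfloor$ outcomes of $z$, or arbitrary if there are too few. If $\bar n_z=0$, put $Y_z^k=\kappa_z^k=0$ and choose $\hat P^k(\cdot|z)$ arbitrarily.

## 6. Branching Reinforcement Learning with Regret Minimization

**Algorithm 2: TreeRM.** Run TreeCover with accuracy $\varepsilon_0=\min\{1/2,\sqrt{\Pi/K}\}$ and start the estimator. In episode $k$, maximize $\mathbb E^\pi_{P'}[F\,\mathbb 1\{X\le\bar n\}]$ over all policies $\pi$ and all models $P'$ such that
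$$\mathrm{KL}\big(\hat P^k(\cdot|z)\,\|\,P'(\cdot|z)\big)\le\kappa_z^k\quad\text{whenever }\bar n_z>0 .$$
Play the maximizing policy.

**Theorem 5 (Regret Upper Bound).** Under Assumption 1, for every objective $F$ with values in $[0,1]$, TreeRM satisfies $\mathtt{Regret}(K)=\tilde O(\sqrt{\Pi K})$ with probability at least $1-3\delta$.

**Remark 2.** The objective need not decompose over the nodes of the tree. For such general $F$ we make no claim about the running time of TreeRM.

## 7. Branching Reinforcement Learning with Reward-free Exploration

### 7.1 Algorithm TreeRFE

**Algorithm 3: TreeRFE.** Run TreeCover with accuracy $\varepsilon_0=\varepsilon/224$. Start the estimator with the least positive integer $K$ satisfying $K\ge\lambda D\log(1+K)/\varepsilon_0^2$. In episode $k\le K$, play the greedy policy of (1) for the model $\hat P^1$ and the weights $\theta^k=\kappa^k/\varepsilon_0$. Return $\hat P^K$.

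### 7.2 Sample Complexity Upper Bound

**Theorem 6 (Sample Complexity Upper Bound).** Under Assumption 1, for all $H$ and all $\varepsilon,\delta\in(0,1)$, TreeRFE is $(3\delta,\varepsilon)$-correct, and its number of episodes is
$$\tilde O\Big(\frac{S^2N}{\varepsilon^2}+\frac{\Pi}{\varepsilon}\Big).$$

**Remark 3.** The theorem also applies to the expected total reward, measured on its own scale. Suppose that each triggered play earns at most $1$ and that $\mu=m(1-\zeta)>1$. Put $V_{\max}=\sum_{h=1}^H\mu^h$ and $\varkappa=\mu/(\mu-1)$.

Comparison with a binomial Galton–Watson process bounds the second moment of the total reward by $\varkappa V_{\max}^2$. Truncating it at $\varkappa V_{\max}/\varepsilon$ therefore costs at most $\varepsilon V_{\max}$. Running TreeRFE with accuracy $\varepsilon^2/\varkappa$ and optimizing the truncated reward gives a $3\varepsilon V_{\max}$-optimal policy for every reward function. The number of episodes is again independent of $H$.

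### 7.3 Sample Complexity Lower Bound

**Theorem 7 (Sample Complexity Lower Bound).** Let $S\ge4$, $N\ge2m$, $H\ge2$, $\zeta\le1/2$, $\varepsilon\le1/160$ and $\delta\le1/10$. There is a family $\mathcal A$ for which any algorithm that is $(\delta,\varepsilon)$-correct under Assumption 1 and uses at most $K$ episodes has $K=\Omega(S^2N/\varepsilon^2)$.

**Remark 4.** The hard instances have depth two. For small $\varepsilon$, trees of arbitrary depth thus require no more episodes than trees of depth two, up to logarithms that do not involve the depth.

## 8. Conclusion and Future Work

For every trigger threshold below one, branching MDPs can be learned from a polynomial number of episodes that is independent of the depth and size of the trees.

We leave open whether this remains true when some pairs trigger with certainty. Assumption 1 enters only through Lemma 2(c), which fails in that case. It would also be useful to reduce the polynomial $\Pi$ and to find the optimal dependence on $S$ and $N$ in the regret.

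## References

- Du, Y. and Chen, W. Branching reinforcement learning. *ICML*, 2022. arXiv:2202.07995.
- Etessami, K., Stewart, A., and Yannakakis, M. Greatest fixed points of probabilistic min/max polynomial equations, and reachability for branching Markov decision processes. *Information and Computation*, 2018.
- Foster, J. and Ney, P. Decomposable critical multi-type branching processes. *Sankhyā A*, 1976.
- Hahn, E. M., Perez, M., Schewe, S., Somenzi, F., Trivedi, A., and Wojtczak, D. Model-free reinforcement learning for branching Markov decision processes. *CAV*, 2021.
- Jiang, N. and Agarwal, A. Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*, 2018.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- Li, Y., Wang, R., and Yang, L. F. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
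- Lyons, R. Random walks, capacity and percolation on trees. *Annals of Probability*, 1992.
- Lyons, R., Pemantle, R., and Peres, Y. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 1995.
- Marchal, P. The best bounds in a theorem of Russell Lyons. *Electronic Communications in Probability*, 1998.
- Pliska, S. R. Optimization of multitype branching processes. *Management Science*, 1976.
- Radzik, T. Newton's method for fractional combinatorial optimization. *FOCS*, 1992.
- Rothblum, U. G. and Whittle, P. Growth optimality for branching Markov decision chains. *Mathematics of Operations Research*, 1982.
- Wang, R., Du, S. S., Yang, L. F., and Kakade, S. M. Is long horizon RL more difficult than short horizon RL? *NeurIPS*, 2020.
- Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*, 2021.
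- Zhang, Z., Ji, X., and Du, S. S. Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*, 2022.
- Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

# Appendix

## A. Proofs for Properties of the Branching MDP

### A.1 Proof of Lemma 2

(a) At depth $t$, add the weights of all earlier plays to the values $\psi_{H-t}$ of all current nodes, and call the sum $\Psi_t$. Outcomes are independent, so (1) makes $e^{-\Psi_t}$ a submartingale under every policy and a martingale under the greedy one. Finally, $\Psi_0=\psi_H(s_\emptyset)$ and $\Psi_H=\langle\theta,X\rangle$.

(b) Let $\psi^\pi$ solve (1) with the maximum replaced by the action of $\pi$. As in (a), $\mathbb E_P^\pi e^{-\langle\theta,X\rangle}=e^{-\psi_H^\pi(s_\emptyset)}$. The inequalities $-\log(1-u)\ge u$ and $1-e^{-x}\ge\phi(x)$ give $\psi_\tau^\pi\ge C_\tau^Q$ by induction.

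(c) Let $\chi(x)=-\log(\zeta+(1-\zeta)e^{-x})$. For $x\ge0$,
$$\chi'(x)=\frac{1-\zeta}{1+\zeta(e^x-1)}\le\frac{1-\zeta}{(1+\zeta x/2)^2},\qquad\text{so}\qquad \chi(x)\le(1-\zeta)\frac2\zeta\,\phi\Big(\frac{\zeta x}2\Big).$$
The numbers $P(y|z)/(1-\zeta)$, $y\in\mathcal S$, sum to at most one. By Jensen's inequality,
$$-\log\Big(1-\sum_{y\in\mathcal S}P(y|z)(1-e^{-\psi(y)})\Big)\le\sum_{y\in\mathcal S}\frac{P(y|z)}{1-\zeta}\chi(\psi(y))\le\frac2\zeta\sum_{y\in\mathcal S}P(y|z)\,\phi\Big(\frac{\zeta\psi(y)}2\Big).$$
Induction gives $\frac\zeta2\psi_\tau\le C_\tau^P$, and (a) finishes the proof. ∎

### A.2 The Spine

Sections A.2–A.5 prove Theorem 3. Fix $\theta^*$ with $C_H^P(s_\emptyset;\theta^*)\ge\beta$, and write
$$c_\tau(s)=C_\tau^P(s;\theta^*),\qquad \Lambda=(B^3/\beta)^{2^{S-1}},\qquad G=\lceil\log_2\Lambda\rceil+1 .$$
Note that $G\ge\max\{21,\,S,\,\log(2B)\}$.

We construct a random lineage, the *spine*. At time $t$ it has a state $s_t$, a clock $\tau_t$, a voltage $v_t\in(0,1]$ and a *level* $x_t=v_tc_{\tau_t}(s_t)>0$. Initially $s_0=s_\emptyset$, $\tau_0=H$ and $v_0=\beta/c_H(s_\emptyset)$, so $x_0=\beta$. Step $t$ has two parts.

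*Skip.* Let $k$ be the largest integer in $[0,\tau_t]$ with $c_{\tau_t-k}(s_t)\ge(1-\frac1{2G})c_{\tau_t}(s_t)$. If the total amount skipped so far is less than $\min\{k,\Lambda\}$, skip $k$ by setting $\tau'=\tau_t-k$. Otherwise set $\tau'=\tau_t$. Put $\eta_t=c_{\tau'}(s_t)/c_{\tau_t}(s_t)$. Since $c_0(\cdot)=0$, we have $\tau'\ge1$.

*Move or stop.* Let $A_t$ attain the maximum defining $c_{\tau'}(s_t)$. With probability $\theta^*(s_t,A_t)/c_{\tau'}(s_t)$, stop. For $a\in A_t$, move along the edge $j=(s_t,a,y)$ with probability $P(j)\phi(c_{\tau'-1}(y))/c_{\tau'}(s_t)$, and set
$$s_{t+1}=y,\qquad \tau_{t+1}=\tau'-1,\qquad v_{t+1}=\frac{v_t}{1+c_{\tau'-1}(y)} .$$

These probabilities sum to one by (2). Let $T$ be the time at which the spine stops, $\Delta$ the total amount skipped, and $\mathcal F_t$ the history of the first $t$ steps. The construction has three properties.

**(S1)** The probability of moving along $j$ is $P(j)x_{t+1}/(\eta_tx_t)$, where $x_{t+1}$ is the level that this move produces.

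**(S2)** We have $x_{t+1}=v_t-v_{t+1}$, so $\sum_{t\ge1}x_t\le1$. Since $v_t$ and $\tau_t$ decrease, the levels at successive visits to one state do not increase. Hence the level after the $h$-th move along a given edge is at most $1/h$.

**(S3)** After $i$ skips the total skipped is at least $2^i-1$. So there are at most $G$ skips, and $\prod_t\eta_t\ge1/2$. Also $T+\Delta<H$.

Let $\rho(s)$ be the time of the first visit to $s$. Let $\sigma^*$ be the first $t\le T$ with $x_t\le x_{\rho(s_t)}/(2B)$, or $T+1$ if there is none.

**Lemma 8.** With probability at least $7/8$, $\ \sigma^*\le\min\{\Lambda,\ 3G^3(\Delta+1)\}$.

*Proof.* Put $\underline x_1=\beta$ and $\underline x_{i+1}=\underline x_i^2/B^3$, so that $B^3/\underline x_S=\Lambda$. Suppose that the first $i$ distinct states are first visited at levels at least $\underline x_1,\dots,\underline x_i$.

At every time before both $\sigma^*$ and the arrival of the next new state, the level exceeds $\underline x_i/(2B)$. All levels sum to at most $2$, so there are at most $4B/\underline x_i$ such times. At each of them, (S1) bounds the probability of moving to a level below $\underline x_{i+1}$ by $4mB\underline x_{i+1}/\underline x_i$. The total probability of such a move is at most $16m/B\le1/(8S)$.

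Sum over $i$. With probability at least $7/8$, all levels before $\sigma^*$ exceed $\underline x_S/(2B)$, and then $\sigma^*\le4B/\underline x_S\le\Lambda$. This proves the lemma if $\Delta\ge\Lambda$.

If $\Delta<\Lambda$, the skip rule implies $k\le\Delta$ at every step. So between two visits to a state that are at least $\Delta+1$ steps apart, its level is multiplied by less than $1-\frac1{2G}$. Among the times $0,\Delta+1,2(\Delta+1),\dots$ before $\sigma^*$, each state therefore occurs at most $1+2G\log(2B)\le3G^2$ times. Hence $\sigma^*\le3SG^2(\Delta+1)\le3G^3(\Delta+1)$. ∎

### A.3 Transferring Conductance Along the Spine

Call a time $t\le T$ *$r$-safe* if the first $t$ moves use each edge $j$ fewer than $f_r(j)$ times. Let $t_r$ be the last $r$-safe time. If $t_r<T$, then step $t_r$ is the $f_r(j)$-th move along some edge $j$, and we say that round $r$ is *blocked by $j$*.

Fix $r$, weights $\theta$ and an integer $H'$, and put $V_t=C^{Q_r}_{(H'-t)_+}(s_t;\theta)$. A sequence of $\mathcal F_{t+1}$-measurable payoffs $\omega_t\ge0$ is *admissible* if $\omega_t=0$ unless $t<H'$ and $t$ is $r$-safe, and
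$$\sum_t\omega_t\le1,\qquad \eta_tx_t\,\mathbb E[\omega_t|\mathcal F_t]\le\theta(s_t,A_t).$$

**Lemma 9 (Transfer).** Fix the history up to a time $\sigma\le T$. The choices of $\theta$ and $H'$ may depend on this history.

(a) Admissible payoffs satisfy $V_\sigma\ge\frac{x_\sigma}8\,\mathbb E\big[\sum_{t\ge\sigma}\omega_t\,\big|\,\mathcal F_\sigma\big]$.

(b) Every stopping time $\sigma'\ge\sigma$ satisfies $V_\sigma\ge\frac{x_\sigma}8\,\mathbb E\big[\mathbb 1\{\sigma'\text{ is }r\text{-safe}\}\min\{1,V_{\sigma'}/x_{\sigma'}\}\,\big|\,\mathcal F_\sigma\big]$.

*Proof.* Let $Z_t=\min\{1,(1+v_t)V_t/x_t\}$ for $t\le T$, and $Z_t=0$ afterwards. By (S2),
$$\phi(V_{t+1})\ge\frac{x_{t+1}Z_{t+1}}{1+v_{t+1}+x_{t+1}Z_{t+1}}\ge\frac{x_{t+1}Z_{t+1}}{1+v_t}.$$
Put $w_t=\eta_tQ_r(j)/P(j)\le1$ if step $t$ moves along $j$, and $w_t=0$ otherwise. Using the action $A_t$ in (2) and then (S1), we get for $t<H'$
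$$\frac{(1+v_t)V_t}{x_t}\ge\frac{\theta(s_t,A_t)}{x_t}+\mathbb E[w_tZ_{t+1}|\mathcal F_t].\tag{7}$$
If $t\ge\sigma$ is $r$-safe, then (5) and (S3) give
$$w_\sigma\cdots w_{t-1}\,\eta_t\ge\tfrac12\big(1-d\cdot\tfrac1{2d}\big)=\tfrac14 .\tag{8}$$

For (a), backward induction from (7) gives
$$Z_t\ge\mathbb E\Big[\sum_{t'\ge t}w_t\cdots w_{t'-1}\eta_{t'}\omega_{t'}\,\Big|\,\mathcal F_t\Big].$$
The minimum in the definition of $Z_t$ does no harm, because the right side is at most one. Now use (8) and $Z_\sigma\le2V_\sigma/x_\sigma$.

For (b), inequality (7) shows that $w_\sigma\cdots w_{t-1}Z_t$ is a supermartingale, as $Z_t=0$ for $t\ge H'$. Apply optional stopping and (8). ∎

### A.4 Fertile States

For $\Gamma\ge1$, call a state $s$ *$(x,\Gamma,n)$-fertile in round $r$* if
$$C^{Q_r}_{\tau+n}(s;\theta/\Gamma)\ge\min\{x,\ C_\tau^{Q_r}(s;\theta)\}\qquad\text{for all }\tau\ge0,\ \theta\ge0 .$$
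Informally, $n$ spare steps multiply the population at $s$ by $\Gamma$. Fertility persists if $x$ or $\Gamma$ decreases or $n$ increases. Iterating the definition shows that an $(x,\Gamma,n)$-fertile state is $(x,\Gamma^i,in)$-fertile for every integer $i\ge0$.

Put $g_r(j)=f_{r+1}(j)/f_r(j)$. Let $\sigma_r(j)$ be the time at which the spine completes its $\lceil f_r(j)/2\rceil$-th move along $j$, or $\infty$ if it never does.

**Lemma 10.** With probability at least $3/4$, the following hold for all $r\le R$.

(a) Let $(\sigma,\Gamma)$ be any of the pairs $(\rho(s),2)$ or $(\sigma_{r'}(j),g_{r'}(j))$ with $r'\le R$. If $t>\sigma$ is $r$-safe, $s_t=s_\sigma$ and $x_t\le x_\sigma/(B\Gamma)$, then $s_t$ is $(x_t,\Gamma,t-\sigma)$-fertile in round $r$.

(b) If round $r$ is blocked by $j$, then $x_{\sigma_r(j)}>2B/(f_r(j)g_r(j)^2)$.

(c) Suppose that round $r$ is blocked by $j$, and that $\sigma<\sigma_r(j)$ is either $\sigma^*$ or $\sigma_{r'}(j)$ for some $r'<r$. Then $s_\sigma$ is not $(x_\sigma,\ g_r(j)^2,\ H-1-t_r)$-fertile in round $r$.

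*Proof.* (a) Fix $r$, the pair $(\sigma,\Gamma)$ and the history up to $\sigma$. Let $n\le H$ be the largest integer for which $s_\sigma$ is not $(x_\sigma/B,\Gamma,n)$-fertile. If there is none, the claim holds. Otherwise choose $\tau$ and $\theta$ with
$$C^{Q_r}_{\tau+n}(s_\sigma;\theta/\Gamma)<\mu:=\min\{x_\sigma/B,\ C_\tau^{Q_r}(s_\sigma;\theta)\}.$$
Let $\sigma'$ be the first time in $(\sigma,\sigma+n]$ at which the state is $s_\sigma$ and the level is at most $x_\sigma/(B\Gamma)$. The claim can fail only if $\sigma'$ exists and is $r$-safe. Let $p$ be the conditional probability of that event.

Apply Lemma 9(b) with weights $\theta/\Gamma$ and $H'=\sigma+\tau+n$. By (3), $V_{\sigma'}\ge\mu/\Gamma$, so $\min\{1,V_{\sigma'}/x_{\sigma'}\}\ge B\mu/x_\sigma$. Hence $\mu>V_\sigma\ge B\mu p/8$, and $p<8/B$. There are at most $R(S+Rd)$ choices of $r$ and the pair, so (a) fails with probability at most $1/8$.

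(b) Fix $r$ and $j=(z,y)$, and let $h=\lceil f_r(j)/2\rceil$. For $\xi>0$, pay $1/h$ at step $t$ if it is the $i$-th move along $j$ for some $h\le i<2h$, provided that $t<H'$, $t$ is $r$-safe and $x_{t+1}\le h\xi$. By (S1), these payoffs are admissible for the weights $\xi P(j)\mathbf 1_z$. If round $r$ is blocked by $j$, all $h$ of these moves occur at steps in $[\sigma_r(j)-1,\,t_r]$, because $2h-1\le f_r(j)$.

Put $\xi_0=4B/f_{r+1}(j)^2$ and $\theta_0=\xi_0P(j)\mathbf 1_z$. By (3) and (6),
$$C_H^{Q_r}(s_\emptyset;\theta_0)<4B\alpha=\frac{\beta}{8B}.\tag{9}$$
Take $\xi=\xi_0$ and $H'=H$. If (b) fails, then $x_{\sigma_r(j)}\le h\xi_0$, and the total payoff is one by (S2). By Lemma 9(a) at time $0$ and (9), this has probability at most $1/B$.

(c) Also fix the choice of $\sigma$, and let $E$ be the event that (c) fails. Consider a history with $\Pr(E|\mathcal F_\sigma)>0$. Then $\sigma$ is $r$-safe. Let $n$ be the least integer for which $s_\sigma$ is $(x_\sigma,g_r(j)^2,n)$-fertile. On $E$ we have $t_r<H-n$.

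Use the payoffs above with $H'=H-n$ and $\xi=g_r(j)^2\xi_0\ge1/h^2$. The condition $x_{t+1}\le h\xi$ now holds by (S2), so on $E$ the total payoff from time $\sigma$ on is one. Fertility and Lemma 9(a) give
$$C^{Q_r}_{H-\sigma}(s_\sigma;\theta_0)\ge\min\big\{x_\sigma,\ C^{Q_r}_{H-n-\sigma}(s_\sigma;g_r(j)^2\theta_0)\big\}\ge\frac{x_\sigma}8\Pr(E|\mathcal F_\sigma).$$
Lemma 9(b), applied from time $0$ to time $\sigma$, yields $C_H^{Q_r}(s_\emptyset;\theta_0)\ge\beta\Pr(E)/64$. By (9), $\Pr(E)\le8/B$.

Summing over $r$, $j$ and the at most $R$ choices of $\sigma$, parts (b) and (c) fail with probability at most $Rd(1+8R)/B<1/8$. ∎

### A.5 Proof of Theorem 3

Suppose that $C_H^{Q_R}(s_\emptyset;\theta^*)<\beta/64$.

**Step 1: Choose one path.** Paying one for stopping at an $R$-safe time is admissible for $\theta^*$ and $H'=H$. By Lemma 9(a), round $R$ is therefore blocked with probability more than $7/8$.

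So there is a path of the spine on which round $R$ is blocked and the conclusions of Lemmas 8 and 10 hold. Fix it. Since $f_r(j)$ is nondecreasing in $r$, all $R$ rounds are blocked on this path.

Fix an edge $j=(z,y)$ and number the rounds blocked by $j$ as $i=1,\dots,I$. Write $f_i,g_i,\sigma_i,t_i$ for the quantities of the $i$-th such round, and put $W_i=H-t_i$. Then $f_{i+1}\ge f_ig_i$, and $W_i\ge\Delta+1$ by (S3). Lemma 10(b) and (S2) give
$$\frac{2B}{f_ig_i^2}<x_{\sigma_i}\le\frac2{f_i}.\tag{10}$$
Thus $g_i>\sqrt B>2$. So $\lceil f_{i+1}/2\rceil>f_i$, and
$$\sigma_i\le t_i+1<\sigma_{i+1}.\tag{11}$$

**Step 2: Bound the range of the remaining time.** Call $i<I$ *early* if $t_{i+1}<\sigma^*$, and *late* if $i>1$ and $t_{i-1}\ge\sigma^*$. All but at most three indices are early or late.

For early $i$, we have $g_i\le f_{i+1}\le t_{i+1}+1\le\Lambda$. The values $W_i$ of early indices differ by less than $\sigma^*$.

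For late $i$, the time $\sigma^*$ is safe and precedes $\sigma_i$. By Lemma 10(a), $s_{\sigma^*}$ is $(x_{\sigma^*},2,\sigma^*)$-fertile in this round. Let $u=\lfloor(W_i-1)/\sigma^*\rfloor$. Iterating $u$ times and using Lemma 10(c) gives $2^u<g_i^2$. On the other hand, $f_{i+1}-f_i\le t_{i+1}-t_i<W_i$, so
$$g_i\le W_i\le(u+1)\sigma^*\le(u+1)\Lambda .$$
Hence $2^u<(u+1)^2\Lambda^2$, which forces $u+1\le4G$. Therefore $g_i\le W_i\le4G\sigma^*$.

In both groups, then, $1\le\log_2g_i\le2G$. By Lemma 8 and $W_i\ge\Delta+1$, the values $W_i$ within a group are within a factor $12G^4$ of each other. Each group consists of consecutive indices and $W_i$ is decreasing. So we can cut the groups into $O(\log G)$ blocks of consecutive indices, in each of which $W_i$ varies by a factor less than $5/4$.

**Step 3: Bound the length of a block.** Call $i$ *productive* if $i-1,\dots,i+5$ lie in its block and $g_{i+1}g_{i+2}g_{i+3}g_{i+4}\ge g_i^2$. We claim that then
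$$\log g_{i'}>2\log g_i\qquad\text{for every }i'\ge i+6\text{ in the block}.\tag{12}$$
Indeed, (10) gives
$$\frac{x_{\sigma_i}}{x_{\sigma_{i+5}}}>\frac{Bf_{i+5}}{f_ig_i^2}\ge Bg_i ,$$
and (11) gives $n:=\sigma_{i+5}-\sigma_i<W_{i-1}-W_{i'}<W_{i'}/4$.

Both $\sigma_i$ and $\sigma_{i+5}$ are visits to $y$, and $\sigma_{i+5}$ is safe in the round of index $i'$. By Lemma 10(a), $y$ is $(x_{\sigma_{i+5}},g_i,n)$-fertile in that round, hence $(x_{\sigma_{i+5}},g_i^4,W_{i'}-1)$-fertile. Lemma 10(c) gives $g_{i'}^2>g_i^4$, which is (12).

If $i-1,\dots,i+5$ lie in the block and $i$ is not productive, then one of the next four indices has $\log g$ below $\frac12\log g_i$. Since $\log_2g\in[1,2G]$, such halvings can be repeated only $O(\log G)$ times. So every stretch of $O(\log G)$ consecutive indices in the block contains a productive one.

By (12), any sequence of productive indices that are at least six apart has length $O(\log G)$. A block therefore has $O(\log^2G)$ indices.

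**Step 4: Conclude.** Each edge blocks $O(\log^3G)$ rounds, so $R=O(d\log^3G)$. By (4) and the definition of $G$,
$$\log G=O\big(S+\log\log(16d/\beta)+\log\log c_0\big).$$
All implied constants are absolute. For large $c_0$ this contradicts the definition of $R$. ∎

## B. Proof for Collecting Initial Samples

We use the following form of Chernoff's bound. If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then with probability at least $1-2e^{-L}$,
$$(\sqrt{\hat p}-\sqrt p)^2\le\hat p\log\frac{\hat p}p-\hat p+p\le\frac Ln.\tag{13}$$
The first inequality always holds.

*Proof of Theorem 4.* The number of episodes is at most
$$RD\lceil4M/\alpha\rceil=O\Big(\frac{R^5d^4D^2L}{\zeta\varepsilon}\Big)=\tilde O(\Pi/\varepsilon).$$

Suppose that $Q_r\le P$ and $b=b_r(z)>0$. By Lemma 2(b),
$$\mathbb E_P^{\pi_{r,z}}\min\{1,X_z/b\}\ge1-e^{-\alpha}\ge\alpha/2.\tag{14}$$
By Chernoff's bound, the episodes of $\pi_{r,z}$ contain at least $Mb$ outcomes of $z$, except with probability $e^{-M/4}$.

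Regard these outcomes as read from a fresh i.i.d. sequence. The sample size $Mb$ is fixed before they are drawn, so (13) applies with no union bound over sample sizes. It gives $Q_{r+1}\le P$ on the row $z$, and for every edge $j=(z,y)$,
$$1-\frac{Q_{r+1}(j)}{P(j)}\le4\sqrt{\frac{L}{Mb_r(z)P(j)}}.\tag{15}$$
By induction on $r$, all these statements hold except with probability $RDe^{-M/4}+2Rde^{-L}\le\delta$.

On this event, put $b_0=0$ and $f_r(j)=1+\lfloor\sqrt{2b_{r-1}(z)P(j)}\rfloor$. These integers are nondecreasing in $r$ because $Q_r$ is. Condition (5) follows from (15) and the choice of $M$. By the definition of $b_r(z)$,
$$C_H^{Q_r}\big(s_\emptyset;\ \mathbf 1_z/\max\{2b_r(z),1\}\big)<\alpha.\tag{16}$$
Since $f_{r+1}(j)^2/P(j)\ge\max\{2b_r(z),1\}$, condition (6) holds too.

Theorem 3 and (16) with $r=R$ give $C_H^P(s_\emptyset;\mathbf 1_z/\max\{\bar n_z,1\})<\beta$. Lemma 2(c) and $\min\{1,x\}\le2(1-e^{-x})$ prove (a), since $4\beta/\zeta=\varepsilon/D$. Part (b) is (14). ∎

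## C. Proofs for Regret Minimization

### C.1 Concentration and Visitation

Condition on the conclusions of Theorem 4 with accuracy $\varepsilon_0$. The initial plays of Section 5.3 take $\tilde O(\Pi/\varepsilon_0)$ episodes. By Theorem 4(b) and Chernoff's bound, they provide $M_0\bar n_z$ outcomes of every $z$, except with probability $De^{-M_0/2}\le\delta/2$.

The estimator uses at most $K+1$ possible sample sizes for each pair, all fixed in advance. The size used in episode $k$ is at least $n_z^k/2$. Apply (13) to each of the $S+1$ outcomes and sum. With probability at least $1-\delta$ in total,
$$\mathrm{KL}\big(\hat P^k(\cdot|z)\,\|\,P(\cdot|z)\big)\le\kappa_z^k\qquad\text{for all }k\le K\text{ and all }z\text{ with }\bar n_z>0.\tag{17}$$

The choice of $M_0$ gives $\langle\kappa^k,\bar n\rangle\le1/2$. Moreover $Y_z^k/n_z^k\le2\log(n_z^{k+1}/n_z^k)$ and $n_z^{K+1}\le(1+K)n_z^1$, so
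$$\sum_{k\le K}\langle\kappa^k,Y^k\rangle\le4\lambda D\log(1+K).\tag{18}$$

Finally, any $U\in[0,1]$ has $\mathbb Ee^{-U}\le e^{-\mathbb EU/2}$. By Markov's inequality, an adapted sequence $U_k\in[0,1]$ therefore satisfies, with probability at least $1-\delta$,
$$\sum_{k\le K}\mathbb E[U_k\,|\,\text{past}]\le2\sum_{k\le K}U_k+2\log(1/\delta).\tag{19}$$

### C.2 Change of Measure

**Lemma 11.** Let $\kappa\ge0$, and let $\mathcal R\ni0$ be a downward closed set of count vectors on which $\langle\kappa,x\rangle\le1/2$. Suppose that $\mathrm{KL}(\hat P(\cdot|z)\|P(\cdot|z))\le\kappa_z$ whenever $\mathbf 1_z\in\mathcal R$, and that the same holds with $P'$ in place of $P$.

Fix a policy and reveal the outcomes one at a time, layer by layer. Stop just before the counts would leave $\mathcal R$, and let $X'$ be the final counts of this stopped process. Put $J=\mathbb E_P\langle\kappa,X'\rangle$ and $p_{\rm out}=\mathbb P_P(X\notin\mathcal R)$. Then for every $F$ with values in $[0,1]$:

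(a) $\big|\mathbb E_P[F\,\mathbb 1\{X\in\mathcal R\}]-\mathbb E_{P'}[F\,\mathbb 1\{X\in\mathcal R\}]\big|\le\sqrt{8J}$. In particular, $\mathrm{TV}(\mathbb P_P,\mathbb P_{\hat P})\le p_{\rm out}+\sqrt{8J}$.

(b) $\mathbb E_PF\le2\mathbb E_{\hat P}F+8(p_{\rm out}+J)$ and $\mathbb E_{\hat P}F\le2\mathbb E_PF+8(p_{\rm out}+J)$.

*Proof.* Let $\hat J=\mathbb E_{\hat P}\langle\kappa,X'\rangle$. By the chain rule, the stopped law under $\hat P$ has KL divergence at most $\hat J$ from the stopped law under $P$, and also from the one under $P'$. For any function $U\in[0,1]$ of the stopped process, the Donsker–Varadhan inequality applied to $U$ and to $-U$ gives
$$\mathbb E_{\hat P}U\le2\mathbb E_PU+\hat J,\qquad \mathbb E_PU\le2\mathbb E_{\hat P}U+2\hat J.$$
Taking $U=2\langle\kappa,X'\rangle$ in the first inequality gives $\hat J\le4J$.

The variable $F\,\mathbb 1\{X\in\mathcal R\}$ is a function of the stopped process. Two applications of Pinsker's inequality prove the first claim of (a). Taking $P'=\hat P$ and $F$ an indicator gives the second.

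For (b), use $U=F\,\mathbb 1\{X\in\mathcal R\}$ in the second inequality, and $U=F\,\mathbb 1\{X\in\mathcal R\}+\mathbb 1\{X\notin\mathcal R\}$ in the first. ∎

### C.3 Proof of Theorem 5

If $K<4\Pi$ the bound is trivial, so let $\varepsilon_0=\sqrt{\Pi/K}$. TreeCover and the initial plays cost $\tilde O(\Pi/\varepsilon_0)$ regret.

Let $\mathcal R_0=\{x:x\le\bar n\}$. By Theorem 4(a), every policy leaves $\mathcal R_0$ with probability at most $\varepsilon_0$. By (17), the true model is feasible in every maximization. Lemma 11(a) then bounds the regret of episode $k$ by $\varepsilon_0+\sqrt{8J_k}$, where $J_k\le\mathbb E[\langle\kappa^k,Y^k\rangle\,|\,\text{past}]$.

By (18) and (19), $\sum_kJ_k=\tilde O(S^2N)$. The Cauchy–Schwarz inequality gives
$$\mathtt{Regret}(K)=\tilde O\big(\Pi/\varepsilon_0+K\varepsilon_0+\sqrt{S^2NK}\big)=\tilde O(\sqrt{\Pi K}).$$
The three events used fail with total probability at most $3\delta$. ∎

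## D. Proofs for Reward-Free Exploration

### D.1 Proof of Theorem 6

The episode bound follows from Theorem 4, Section C.1 and $K=\tilde O(S^2N/\varepsilon^2)$. For correctness, assume the conclusions of Theorem 4 and (17). Define
$$u_k(\pi)=\mathbb E_P^\pi\big[1-e^{-\langle\theta^k,X\rangle}\big],$$
and let $\hat u_k(\pi)$ be the same quantity under $\hat P^1$. By Lemma 2(a), the policy $\pi^k$ played in episode $k$ maximizes $\hat u_k$ over all policies.

Apply Lemma 11(b) with $\mathcal R_0=\{x:x\le\bar n\}$, $\kappa^1$ and $\hat P^1$. Theorem 4(a) gives $p_{\rm out}\le\varepsilon_0$ and $J\le\varepsilon_0$ for every policy. Since $\theta^K\le\theta^k$,
$$\sup_\pi u_K(\pi)\le\sup_\pi u_k(\pi)\le2\hat u_k(\pi^k)+16\varepsilon_0\le4u_k(\pi^k)+48\varepsilon_0.\tag{20}$$

Let $U_k=\min\{1,\langle\theta^k,Y^k\rangle\}$. Because $X^k=Y^k$ on $\mathcal R_0$, we have $u_k(\pi^k)\le\varepsilon_0+\mathbb E[U_k\,|\,\text{past}]$. By (18), (19) and the choice of $K$, with probability at least $1-\delta$,
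$$\sum_{k\le K}\mathbb E[U_k\,|\,\text{past}]\le\frac{10\lambda D\log(1+K)}{\varepsilon_0}\le10K\varepsilon_0 .$$
Averaging (20) over $k$ gives $\sup_\pi u_K(\pi)\le92\varepsilon_0$. Hence every policy satisfies
$$\mathbb E_P^\pi\min\{1,\langle\theta^K,X\rangle\}\le184\varepsilon_0 .$$

Finally apply Lemma 11(a) with $\hat P^K$, $\kappa^K=\varepsilon_0\theta^K$ and $\mathcal R=\{x\in\mathcal R_0:\langle\theta^K,x\rangle\le1\}$. For every policy, $p_{\rm out}\le185\varepsilon_0$ and $J\le184\varepsilon_0^2$. Therefore
$$\sup_\pi\mathrm{TV}\big(\mathbb P_P^\pi,\mathbb P^\pi_{\hat P^K}\big)\le\big(185+\sqrt{1472}\big)\varepsilon_0\le\varepsilon .\qquad∎$$

### D.2 Proof of Theorem 7

We use Assouad's method. Let $n=\lfloor(S-1)/3\rfloor$, $N'=N-m+1$ and $\gamma=80\varepsilon\le1/2$. Each super action consists of one of $N'$ real base actions and $m-1$ fixed base actions that never trigger.

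Besides the root, use states $s_1,\dots,s_n$ and $y_1^\pm,\dots,y_n^\pm$. For a sign vector $\nu\in\{\pm1\}^{n\times N'\times n}$ and each real base action $a$, put
$$P_\nu(s_i|s_\emptyset,a)=\frac1{2n},\qquad P_\nu(y_l^\pm|s_i,a)=\frac{1\pm\gamma\nu_{i,a,l}}{4n}.$$
No other pair triggers. All trigger probabilities are at most $1/2$.

Let $\pi_a$ always play $a$. The laws of $\pi_a$ under $\nu$ and $\nu'$ have total variation distance $\gamma/(4n^2)$ times the number of $(i,l)$ with $\nu_{i,a,l}\ne\nu'_{i,a,l}$.

Given the output $\hat P$, estimate the signs of each $a$ by those whose law is closest to $\mathbb P_{\hat P}^{\pi_a}$. If $\hat P$ is $\varepsilon$-accurate, at most a fraction $8\varepsilon/\gamma=1/10$ of the signs are wrong. The expected fraction of wrong signs is thus at most $1/5$.

Flipping $\nu_{i,a,l}$ changes only the row $(s_i,a)$, by KL divergence
$$\frac{\gamma}{2n}\log\frac{1+\gamma}{1-\gamma}\le\frac{2\gamma^2}n.$$
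Each episode plays at most one of these rows. By the chain rule, the KL divergences between the data under $\nu$ and under its $n^2N'$ single flips sum to at most $2\gamma^2K$.

By the inequalities of Pinsker and Jensen, the expected fraction of wrong signs for uniform $\nu$ is at least
$$\frac12\Big(1-\sqrt{\gamma^2K/(n^2N')}\Big).$$
Hence $K\ge0.36\,n^2N'/\gamma^2=\Omega(S^2N/\varepsilon^2)$. ∎
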